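# Bisimulation Metrics: Partition Refinement for Nearly Reducible MDPs and an Unconditional Near-Quadratic Lower Bound for Deterministic Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether bisimulation metrics of Markov Decision Processes (MDPs) can be approximated without paying for every pair of states. For deterministic algorithms in the worst case, they cannot. A word RAM needs time $n^2/\log^{O(1)}n$ to tell whether two given states of a sparse $n$-state MDP are at nearly zero or nearly maximal distance. This bound uses no complexity hypothesis, and its instances have horizon $H=1/(1-\gamma)=n^3$. For short horizons and randomized algorithms, the exponent 2 remains necessary unless quantified Boolean circuits can be evaluated exponentially faster than by exhaustive search.**

**We also show that on nearly reducible MDPs the quadratic cost is paid only on the reduced model. Suppose the states fall into $K$ unknown classes of diameter $\epsilon/(K^5H)$, up to a logarithmic factor. Then a deterministic partition-refinement algorithm finds all distances within $\epsilon$, and an aggregation into $O(K)$ blocks of diameter at most $\epsilon$. With $m$ transitions and boundedly many actions and successors, it uses $\tilde O(m+HK^2)$ operations.**

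## I. Introduction

Bisimulation identifies the states of a probabilistic system that behave alike [1], [2], and partition refinement finds its classes in near-linear time [3], [4], [5]. An arbitrarily small change in the probabilities can destroy these classes. Bisimulation metrics [6], [7] were introduced to remove this fragility. In an MDP they bound differences of optimal values, so they justify merging states that are merely close.

The standard iteration for the metric solves transportation problems for all pairs of states in every round. Comanici, Panangaden and Precup [8] pointed out that this costs more than solving the MDP that the metric is supposed to shrink. In search of cheap approximations, they proved convergence under flexible schedules and inexact, non-metric updates. As a next step, they proposed computing with gradually refined sets of states.

Later work has produced local [9], sampling-based [10] and entropic [11] algorithms. The metric is computable in polynomial time and is P-hard [12], [13], but P-hardness does not exclude linear time. Sets of states are used in [14], where the partitions are exact and hence sensitive to noise. Refinement with a tolerance [15], [16] controls the error, without guaranteeing a near-optimal number of blocks. Two questions behind [8] have therefore remained: whether approximation can always avoid the quadratic cost, and whether reducing a model by the metric can be cheaper than solving it.

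- Our first contribution addresses the second question. We give a refinement algorithm whose cost is that of reading the MDP plus that of running the all-pairs iteration on the reduced MDP, up to logarithmic factors (Theorem 1). The horizon multiplies only the second term, whereas value iteration takes $\tilde O(mH)$ operations. The algorithm is correct on every MDP. It saves time when the states form few classes of polynomially small diameter.

- Our second contribution answers the first question negatively for deterministic algorithms. At polynomial horizon, even the crudest approximation of one distance takes nearly quadratic time, whatever schedule or heuristic is used. Merely recognizing that an MDP reduces to $k=n^\alpha$ classes, for $1/2<\alpha<1$, takes time nearly $k^2$ (Theorem 2). This separates approximate from exact minimization unconditionally. Theorem 3 gives a conditional bound for short horizons and randomized algorithms.

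We know of no published unconditional superlinear lower bound for approximating these metrics. For the simulation preorder, Groote and Martens [17] derive a quadratic bound from the Strong Exponential Time Hypothesis, whose refutation has since been announced (see [18]). We borrow from that line of work the division of variables between two automata.

Combining games with diagonalization is classical [19], [20], and there are recent unconditional bounds for pushdown reachability on Turing machines [21] and for Weisfeiler–Leman equivalence [22]. To reach the exponent 2 on a RAM, we adapt the simulation of random access by cyclic circuits due to Heath, Kolesnikov and Ostrovsky [23] and Heath [24]. Reading the metric as a game between actions and couplings is also known [25].

Section II fixes notation. Section III develops the algorithm. Section IV encodes computations as distances, and Section V derives the lower bounds. Section VI lists what remains open.

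## II. Markov Decision Processes and Bisimulation Metrics

### A. Problem definition

An MDP $\langle S,A,P,R,\gamma\rangle$ has $n$ states, rewards $R_{xa}\in[0,1]$, transition distributions $P_{xa}$ with $m$ nonzero entries in total, and a discount $\gamma\in(0,1)$. Its *horizon* is $H=1/(1-\gamma)$.

For a symmetric cost $h\ge0$, let $\mathcal T(h,P,Q)$ be the minimum of $\mathbb E\,h(u,v)$ over couplings $(u,v)$ of $P$ and $Q$. Define

$$F(h)(x,y)=\max_a\big(|R_{xa}-R_{ya}|+\gamma\,\mathcal T(h,P_{xa},P_{ya})\big).$$

The map $F$ is monotone and is a $\gamma$-contraction in the maximum norm. Its fixed point $d^*$ is the bisimulation metric, a pseudometric with values in $[0,H]$ [7].

A function $g:S\to\mathbb R$ is *Lipschitz* if $|g(x)-g(y)|\le d^*(x,y)$ for all $x,y$. The optimal value function $V^*$ is Lipschitz [7]. The MDP is *$(k,\delta)$-reducible* if $S$ has a partition into at most $k$ classes of $d^*$-diameter at most $\delta$.

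### B. Costs that are not metrics

As in [8], our iterates need not satisfy the triangle inequality. The following property takes its place.

**Lemma 1.** *Let $h,U$ be symmetric costs with $|h(u,z)-h(v,z)|\le U(u,v)$ for all $u,v,z$. Then $|F(h)(x,z)-F(h)(y,z)|\le F(U)(x,y)$ for all $x,y,z$. In particular, if every row $h(\cdot,z)$ is Lipschitz, so is every row of $F(h)$.*

*Proof:* Fix $a$. Glue an optimal coupling of $P_{xa},P_{ya}$ for $U$ to an optimal coupling of $P_{ya},P_{za}$ for $h$. This gives

$$\mathcal T(h,P_{xa},P_{za})\le \mathcal T(h,P_{ya},P_{za})+\mathcal T(U,P_{xa},P_{ya}).$$

Multiply by $\gamma$, add the triangle inequality for rewards, and maximize over $a$. Then exchange $x$ and $y$. The last claim is the case $U=d^*$. ∎

### C. Model of computation

Upper bounds count arithmetic operations and comparisons, and $\tilde O$ hides powers of $\log(mH/\epsilon)$. Logarithms are binary.

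Lower bounds concern the word RAM. It has a fixed program, a constant number of registers, and words of $w=\Theta(\log n)$ bits. Its $2^w$ memory cells are initially zero, apart from the input. We allow any fixed set of word instructions that have uniform Boolean circuits of size $O(w^2)$, which includes multiplication and division.

## III. A partition-refinement framework for metric computation

Replacing states by representatives introduces errors. If later rounds mistake these errors for differences in behaviour, they split classes that should stay together. We prevent this by keeping every row of the estimate *exactly* Lipschitz, so that every split certifies a true distance.

### A. The algorithm

Fix an integer $k\ge1$ and $\delta\in(0,1)$, and put

$$J=\lceil\log(H/\delta)\rceil,\qquad \theta_j=2^j\delta,\qquad \eta=6Jk^3\delta .$$

We maintain partitions $\mathcal P_0,\dots,\mathcal P_J$ of $S$. The classes of $\mathcal P_0$ are called *blocks*. The estimate $h(x,y)$ depends only on the blocks of $x$ and $y$, and is stored as a table.

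There is also a queue. Whenever a class of $\mathcal P_j$ is divided, each piece $C$, except one with the most states, is copied to the queue as a pair $(C,j)$. This is Hopcroft's rule [3], applied at every scale.

To *cut a set by $g$ with gap $\theta$*, sort the values of $g$ on the set and divide it wherever consecutive values differ by more than $\theta$. The operation Split$(g)$ cuts every block by $g$ with gap $\delta$. It aborts the run if there are then more than $k$ blocks, or if $g$ varies by more than $2k\delta$ on a resulting block.

1) Set $h=0$ and $\mathcal P_j=\{S\}$ for all $j$. For each action $a$, call Split$(x\mapsto R_{xa})$.
2) Repeat the following round.

   a) For each row $h(\cdot,z)$ and each $j\ge1$, cut $S$ by that row with gap $\theta_j$. Replace $\mathcal P_j$ by its common refinement with the result.

   b) While the queue is nonempty, remove a pair $(C,j)$ and call Split$(x\mapsto\gamma\theta_jP_{xa}(C))$ for each action $a$.

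   c) Choose a state $r_B$ in each block $B$. Let $\rho(B,B')$ be $F(h)(r_B,r_{B'})$, rounded down to a multiple of $\delta$.

   d) Let $0=v_0<v_1<\dots<v_p$ be the distinct entries of $\rho$. Shorten each gap between them by $3\eta$, that is, put
   $$\varphi(v_i)=\sum_{l=1}^{i}\max(v_l-v_{l-1}-3\eta,\,0).$$
   Replace $h$ by the table $\varphi\circ\rho$.

Every table is nonnegative, symmetric and zero on the diagonal.

### B. Analysis

Lemmas 2–4 assume that all tables produced so far have Lipschitz rows. This holds for $h=0$, and Lemma 4 carries it to the next round.

**Lemma 2.** *Each $\mathcal P_j$ refines $\mathcal P_{j+1}$, and states in different classes of $\mathcal P_j$ are at distance greater than $\theta_j$. If the MDP is $(k,\delta)$-reducible, the run does not abort.*

*Proof:* The cuts of one row in step (a) are nested in $j$, and they do not divide blocks. This proves the first claim.

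A cut by a Lipschitz function with gap $\theta$ separates only states at distance greater than $\theta$. The second claim therefore follows by induction over the cuts, once we check that each function used is Lipschitz. Rows of $h$ are Lipschitz by assumption, and rewards are Lipschitz because $d^*=F(d^*)$. A queued set $C$ of level $j$ is at distance greater than $\theta_j$ from its complement, so

$$\gamma\theta_j|P_{xa}(C)-P_{ya}(C)|\le\gamma\,\mathcal T(d^*,P_{xa},P_{ya})\le d^*(x,y).$$

Now take a partition witnessing reducibility. By the second claim, each of its classes lies in one block, so there are at most $k$ blocks. After Split$(g)$, the values of $g$ on a block lie in at most $k$ intervals of length $\delta$, and consecutive values differ by at most $\delta$. Their range is therefore at most $2k\delta$. ∎

In particular $\mathcal P_J=\{S\}$. The next two lemmas hold in any run that has not aborted, whether or not the MDP is reducible.

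**Lemma 3.** *After step (b), if $x$ and $y$ share a block, then $|F(h)(x,z)-F(h)(y,z)|\le\eta$ for all $z$.*

*Proof:* Fix $a$. Write $\Delta(C)=P_{xa}(C)-P_{ya}(C)$ and $\tau_j=\frac12\sum_{C\in\mathcal P_j}|\Delta(C)|$.

For the partition $\{S\}$ this sum is zero. Dividing a class increases $\tau_j$ by at most the sum of $|\Delta(C)|$ over the queued pieces. Fewer than $k$ pieces have ever been queued at level $j$. Each has been processed, so each satisfies $\gamma\theta_j|\Delta(C)|\le2k\delta$. Hence

$$\gamma\theta_j\tau_j\le2k^2\delta .$$

Couple $P_{xa}$ and $P_{ya}$ in the usual way for nested partitions. First match as much mass as possible inside blocks, then match the remainder as far as possible inside classes of $\mathcal P_1$, and so on. The coupled states are separated by $\mathcal P_j$ with probability at most $\tau_j$.

Let $U(u,v)=\max_z|h(u,z)-h(v,z)|$. It vanishes inside blocks. A row has at most $k$ values, so step (a) ensures $U\le k\theta_j$ inside each class of $\mathcal P_j$, for $j\ge1$. Therefore

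$$\gamma\,\mathcal T(U,P_{xa},P_{ya})\le\gamma\sum_{j<J}k\theta_{j+1}\tau_j\le4Jk^3\delta .$$

Step 1 gives $|R_{xa}-R_{ya}|\le2k\delta$. Thus $F(U)(x,y)\le\eta$, and Lemma 1 applies. ∎

Step (d) removes the violations of the Lipschitz condition that the representatives introduce.

**Lemma 4.** *The new table $h'$ has Lipschitz rows, and $F(h)-3k^2\eta\le h'\le d^*$.*

*Proof:* Write $[x]$ for the block of $x$, and let $r=r_{[z]}$. Lemmas 3 and 1 give

$$|\rho([x],[z])-\rho([y],[z])|\le|F(h)(x,r)-F(h)(y,r)|+2\eta+\delta\le d^*(x,y)+3\eta .$$

Any two entries $v,v'$ of $\rho$ satisfy $|\varphi(v)-\varphi(v')|\le\max(|v-v'|-3\eta,0)$. Hence the rows of $h'$ are Lipschitz. Since $h'(z,z)=0$, it follows that $h'\le d^*$.

Applying Lemma 3 in both arguments gives $\rho([x],[z])\ge F(h)(x,z)-3\eta$. The map $\varphi$ subtracts at most $3\eta p$, and $p\le k(k-1)/2\le k^2-1$. ∎

**Theorem 1.** *Let $0<\epsilon\le1$, and let $K$ be the least power of two $k$ for which the MDP is $(k,\delta_k)$-reducible, where*

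$$\delta_k=\frac{\epsilon}{1000\,k^5H\,\lceil\log(2kH/\epsilon)\rceil}.$$

*Let $b$ be the smaller of $K$ and the largest support size of any $P_{xa}$. Without knowing $K$, a deterministic algorithm uses*

$$\tilde O\big(m+H|A|K^2b^3\big)$$

*operations to find a partition into at most $K$ blocks, and a table $h$ on these blocks, such that $d^*-\epsilon\le h\le d^*$ on all pairs of states. Every block has diameter at most $\epsilon$.*

*Proof:* For $k=1,2,4,\dots$, run $\lceil H\ln(2H/\epsilon)\rceil$ rounds with $\delta=\delta_k$. Return the result of the first run that does not abort. By Lemma 2, this run has $k\le K$.

By Lemma 4, a round changes the error $e=\|d^*-h\|_\infty$ to at most $\gamma e+3k^2\eta$. The final error is thus at most $\epsilon/2+18Jk^5H\delta_k$. With $\lambda=\lceil\log(2kH/\epsilon)\rceil$ we have $H/\delta_k\le2^{16\lambda}$, so $J\le16\lambda$ and the error is at most $\epsilon$. The diameter bound follows because $h$ vanishes inside blocks.

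It remains to bound the cost of one run. A queued piece has at most half the states of its parent. Each state is therefore queued at most $\log n$ times per level.

To process $(C,j)$, scan the transitions entering $C$, and sort the nonzero values of $P_{xa}(C)$ by action and block. The remaining states of a block all have value zero and are treated as one item. They are listed only if their piece is queued, and are charged to that event. Whenever blocks split, a scan of the transitions entering the queued pieces also updates every $P_{xa}$, viewed as a distribution on blocks. All this work totals $\tilde O(m)$, however many rounds are run.

Apart from copying pieces to the queue, steps (a) and (d) operate on blocks and cost $\tilde O(k^2)$ per round. Step (c) solves at most $|A|k^2$ transportation problems with supports of size at most $b$, each in $\tilde O(b^3)$ operations [26]. Summing over rounds and runs proves the bound. ∎

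For example, take an MDP with $k$ bisimulation classes. Change each reward by at most $\xi$, and each transition distribution by at most $\xi$ in total variation. This moves $F$ by at most $4\xi H$ on costs in $[0,H]$, and so moves $d^*$ by at most $4\xi H^2$. Thus $O(\log(kH/\epsilon))$ correct bits suffice for $K\le2k$, even if no two states remain bisimilar.

The output also serves to solve the MDP. Since $V^*$ is Lipschitz, $B\mapsto V^*(r_B)$ satisfies the Bellman equation of the MDP on representatives up to $\gamma\epsilon$. Solving that small MDP therefore gives $V^*$ within $\epsilon H$ at every state.

## IV. From computations to distances

### A. Register games

A *register game* has Boolean variables $z\in\{0,1\}^\ell$ and a program of $q$ lines. There are five kinds of line.

- *Choose*: Prover selects one of two successor lines.
- *Challenge*: Refuter selects one of two successor lines.
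- *Set*: a specified variable receives a specified value, and play moves to a specified line.
- *Assert*: Prover loses unless a specified variable has a specified value. If it does, play moves to a specified line.
- *Accept*: Prover wins.

Play starts at the first line with $z=0$, and Prover loses infinite plays. A *position* is a line together with an assignment. From a winning position, Prover can win within $q2^\ell$ moves, counting acceptance as a move.

### B. Games as pairs of states

Call an MDP *simple* if it has two actions, at most two successors per state and action, reward 1 at one absorbing goal state, and reward 0 elsewhere.

**Lemma 5.** *From a register game and an integer $r\ge1$, one can build a simple MDP with $O(rq2^{\ell/2})$ states, in time near-linear in this bound. Its transition probabilities are $1/2$ or $1$. It has states $s,s'$ such that, for every $\gamma$:*

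1) *if Prover can win within $\Lambda$ moves, then $d^*(s,s')\ge\gamma^{3r\Lambda}H$;*
2) *if Prover cannot win, then $d^*(s,s')\le2^{-r}H$.*

*Proof:* Divide the variables into a left and a right half. A state describes a *token*. It records a copy number in $\{1,\dots,r\}$, a line, a side (left or right), the values of that side's variables, and a flag saying whether the token is *spoiled*. A constant number of further bits is used during a challenge.

Let $s_i$ and $s'_i$ be the unspoiled left and right tokens at the start of copy $i$. Let $s_{r+1}$ be the goal and $s'_{r+1}$ an absorbing state with reward 0. Put $s=s_1$ and $s'=s'_1$. The actions are 0 and 1, and a token moves as follows.

- At a choose line, the action selects the successor.
- At a set or assert line, the token advances. If it owns the variable, it performs the assignment or, when the assertion fails, becomes spoiled.
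- A challenge takes three steps. First the token tosses a fair coin and stores the result. It then reads two actions $\alpha,\alpha'$. A left token becomes spoiled if $\alpha$ differs from its coin, and a right token if $\alpha'$ does. The token moves to successor number $\alpha\oplus\alpha'$.
- At an accept line of copy $i$, an unspoiled token moves to $s_{i+1}$ or $s'_{i+1}$, keeping its side. A spoiled token chooses between these two states by a fair coin.

A spoiled token stays spoiled until it leaves the copy. By a *pair* we mean a left and a right token at the same line of copy $i$. A pair determines a game position. Lines are determined by the actions alone, so the two tokens stay on a common line. Write $e_i=d^*(s_i,s'_i)$, so that $e_{r+1}=H$.

For the first claim, we show that an unspoiled pair whose position is won within $\lambda$ moves has distance at least $\gamma^{3\lambda}e_{i+1}$. We use induction on $\lambda$ and the equation $d^*=F(d^*)$. Accept, set and assert lines are immediate. At a choose line, take Prover's winning action. At a challenge, whatever the two coins show, take the actions that report them truthfully. Neither token is spoiled, and both successors are won within $\lambda-1$ moves. Thus $e_i\ge\gamma^{3\Lambda}e_{i+1}$.

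For the second claim, let $X$ be the set of pairs that contain a spoiled token or whose position is not winning. Let $M$ be the largest distance in $X$.

From a pair in $X$ at a choose, set or assert line, both actions lead into $X$. At a challenge with a spoiled token, every continuation leads into $X$. At a challenge whose position is not winning, some successor is not winning. Couple the two coins so that their exclusive or is always the number of that successor. Truthful actions then reach it, and all other actions spoil a token. In each of these cases the distance is at most $\gamma M$.

A pair in $X$ at an accept line contains a spoiled token. Under the independent coupling, its tokens enter the same state with probability $1/2$, so its distance is at most $e_{i+1}/2$. Hence $M\le\max(\gamma M,e_{i+1}/2)$, which gives $e_i\le M\le e_{i+1}/2$. ∎

### C. Random access as a game

To obtain the exponent 2, a computation of length $T$ must become a game with barely more than $T$ positions. The read-once memory and radix routing below follow [23], [24]. The additional point to check is that the game need only hold one index at a time.

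**Lemma 6.** *There is an absolute constant $c_0$ with the following property. Given a RAM program, an input of $O(1)$ words, a word length $w$ and a time bound $T\le2^w$, one can build in time $w^{O(1)}$ a register game with $2^\ell=O(Tw)$ and $q=O(w^{c_0})$. Prover wins it if and only if the program outputs 1 within $T$ steps. The implied constants depend on the program.*

*Proof:* We proceed in four steps.

*Step 1: reading each item once.* Represent memory by a binary trie of depth $w$, where a null pointer denotes an all-zero subtree. We describe a simulator with states $\sigma_0,\sigma_1,\dots$ of $O(w^2)$ bits. The state $\sigma_t$ holds $t$, the RAM's input and registers, control counters, a root pointer, a buffer for one root-to-leaf path, and one *current node*. A pointer to a node is the time at which that node was current.

To execute a RAM instruction, the simulator fetches the path to the addressed cell, one node per step, and performs the instruction. It then makes fresh copies of the path's nodes current, from the leaf upwards. The fetched nodes thereby leave the trie and are never fetched again. The simulator first stores the input in this way. After halting or executing $T$ instructions, it idles.

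This takes fewer than $N=2^{\ell-1}=O(Tw)$ steps, for a suitable $\ell$. Let $p(t)\le t$ be the pointer fetched at time $t$, and put $p(t)=N+t$ if there is none. Then $p$ maps $\{0,\dots,N-1\}$ injectively into $\ell$-bit numbers, and

$$\sigma_{t+1}=\Phi\big(\sigma_t,\ \sigma_{p(t)\bmod N}\big).$$

Both $\Phi$ and the map $\sigma_t\mapsto p(t)$ have circuits of size polynomial in $w$, with an absolute exponent. The answer is a bit of $\sigma_{N-1}$.

*Step 2: disjoint routes.* For $0\le i\le\ell$, define an $\ell$-bit number $\nu_i(t)$ as follows. Its first $i$ bits are the first (most significant) $i$ bits of $p(t)$. Its remaining bits count the times $t'<t$ for which $p(t')$ has this same prefix. The count fits because $p$ is injective. Each $\nu_i$ is injective, $\nu_0(t)=t$, and $\nu_\ell(t)=p(t)$.

A *slot* consists of a *kind* and an $\ell$-bit *index*. The slot $(\mathsf S,t)$ holds the record $\sigma_t$. For each $i<\ell$ in turn, with $\beta$ denoting bit $i+1$ of $p(t)$, the *route* of time $t$ visits these slots:

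- $(\mathsf Q_i,\nu_i(t))$, which holds $p(t)$.
- $(\mathsf C_i,\nu_i(t))$, which holds $p(t)$ and two counts. These are the numbers of earlier requests with the same $i$-bit prefix and with next bit 0 or 1. This record determines $\nu_{i+1}(t)$.
- For $j=0,\dots,\ell-i$, a slot of kind $\mathsf M_{i,\beta,j}$ holding that same record. Its index is $\nu_i(t)$ with the $j$ lowest bits overwritten by those of $\nu_{i+1}(t)$.

The route ends at $(\mathsf Q_\ell,p(t))$, which holds $p(t)$. A slot and its record determine the next slot on the route, whose index differs in at most one bit. Each route slot also has a companion *reply* slot, with the same index, holding $\sigma_{p(t)\bmod N}$.

Different routes share no slot. For the kinds $\mathsf Q_i$ and $\mathsf C_i$, this is the injectivity of $\nu_i$. Suppose that $t<t'$ share a slot of kind $\mathsf M_{i,\beta,j}$. Then $p(t)$ and $p(t')$ share their first $i+1$ bits, and $\nu_i(t),\nu_i(t')$ agree above their $j$ lowest bits. Counting the requests made in $[t,t')$ with each of the two prefixes gives

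$$0<\nu_{i+1}(t')-\nu_{i+1}(t)\le\nu_i(t')-\nu_i(t)<2^j .$$

So $\nu_{i+1}(t)$ and $\nu_{i+1}(t')$ differ in their $j$ lowest bits, a contradiction. Every slot therefore holds at most one record. We call it *occupied* if it holds one.

*Step 3: local rules.* The records at index $u$ are obtained as follows.

- The record $\sigma_0$ is given. For $0<u<N$, the record $\sigma_u$ comes from $(\mathsf S,u-1)$ and the reply of $(\mathsf Q_0,u-1)$.
- The record of $(\mathsf Q_0,u)$ comes from $(\mathsf S,u)$.
- The record of $(\mathsf C_i,u)$ comes from $(\mathsf Q_i,u)$, with both counts zero, if the $\ell-i$ lowest bits of $u$ vanish. Otherwise it comes from $(\mathsf Q_i,u)$ and $(\mathsf C_i,u-1)$, which holds the previous request with that prefix.
- Every other route record comes from the preceding slot on its route.
- The reply of $(\mathsf Q_\ell,u)$ comes from that slot and $(\mathsf S,u\bmod N)$. Every other reply comes from its companion route slot and the reply of the next slot on the route.

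This list amounts to $O(\ell^2)$ *rules*. A rule has a kind for its conclusion and at most two premises. Each premise has a fixed kind, and its index is $u$, or $u-1$, or $u$ with one specified bit set to a specified value. The rule has a circuit of size polynomial in $w$, which reads $u$ and the premise records and outputs a record and a *guard* bit. The guard checks the side conditions above, including that the route slots involved really are consecutive.

If the premises of a rule are occupied and its guard is 1, then its conclusion is occupied and its output is the record held there. Conversely, every occupied slot has a finite derivation, by induction on $t$. Indeed, the route and replies of time $t$ need only states $\sigma_{t'}$ with $t'\le t$ and routes of earlier times.

*Step 4: the game.* The variables $z$ hold an index. The current line holds a claim of one of two forms:

- (A) slot $(\kappa,z)$ is occupied, and bit $j$ of its record is $b$;
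- (B) gate $g$ of a given rule, applied at index $z$, has value $b$.

At a claim (A), Prover selects a rule with conclusion kind $\kappa$. Refuter then demands one of three things: that the guard is 1, that output $j$ is $b$, or that a premise of Refuter's choice is occupied. The first two are claims (B). For the third, $z$ is replaced by the index of the premise, and Prover makes a claim (A) about its first bit.

At a claim (B) about an inner gate, Prover selects input values that yield $b$, and Refuter selects one of them as the next claim. Constants and bits of $z$ are checked directly, which ends the play. For a bit of a premise, $z$ is replaced by the index of that premise, and play continues with the corresponding claim (A).

Each change of index takes $O(\ell)$ lines and is done in place. In a decrement, each bit is read by letting Prover choose its value and then asserting it. There are polynomially many claims, so $q=O(w^{c_0})$ for an absolute constant $c_0$.

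Induction on derivations, and on gates within a rule, shows that Prover wins every true claim (A). For the converse, use induction on the number of moves that Prover needs. It shows simultaneously that a winning claim (A) is true, and that a winning claim (B) is true whenever the premises of its rule are occupied.

The game begins by setting $z=N-1$ and claiming that the answer bit of $(\mathsf S,z)$ is 1. ∎

## V. Lower bounds

We can now build an MDP whose metric contradicts the answer that a fast algorithm gives about it.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for deterministic word RAMs on simple $n$-state MDPs with horizon $H=n^3$.*

*(a) No algorithm running in time $O(n^2/\log^Cn)$ distinguishes, for given states $s,s'$,*

$$d^*(s,s')\le n^{-\log n}\qquad\text{from}\qquad d^*(s,s')\ge(1-1/n)H .$$

*(b) Let $\alpha\in(1/2,1)$ be rational and let $k=\lfloor n^\alpha\rfloor$. No algorithm running in time $O(k^2/\log^Cn)$ distinguishes MDPs that are $(k,n^{-\log n})$-reducible from MDPs that are not $(n/2,1)$-reducible.*

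*Proof:* In both parts, call the first alternative *close* and the second *far*. For (a), put $k=n$. Let

$$C=2c_0+7,\qquad T=\big\lfloor k^2/\lceil\log n\rceil^{C-1}\big\rfloor,\qquad r=\lceil\log n\rceil^2+3\lceil\log n\rceil .$$

Take any program, with $w=\Theta(\log n)$ and an input of $O(1)$ words, and apply Lemmas 6 and 5. The resulting MDP has $O(\sqrt T\log^{c_0+5/2}n)=o(k)$ states, and $3rq2^\ell=o(n^2)$. Let $n$ be large. If the program outputs 1 within $T$ steps, then

$$d^*(s,s')\ge(1-n^{-3})^{n^2}H\ge(1-1/n)H .$$

Otherwise $d^*(s,s')\le2^{-r}n^3\le n^{-\log n}$.

For (a), pad the MDP to $n$ states with absorbing states. For (b), pad it with states $x_1,x_2,\dots$, of which there will be more than $n/2$. Under both actions, $x_i$ moves to $s$ with probability $i/n$ and to $s'$ otherwise. Then

$$d^*(x_i,x_j)=\gamma\,\frac{|i-j|}{n}\,d^*(s,s').$$

If the program outputs 1 within $T$ steps, these distances exceed 1 for all $i\ne j$, so the instance is far. Otherwise the $x_i$ form a single class of diameter at most $n^{-\log n}$, and the other $o(k)$ states can be singletons, so the instance is close.

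In both parts, then, the instance is far if the program outputs 1 within $T$ steps, and close otherwise. It is built in time $n\log^{O(1)}n$.

Suppose that an algorithm $\mathcal A$ contradicts the statement. Define a program $\mathcal D$ whose input is the code of a program $\Pi$ and an integer $n$. It builds the instance above for $\Pi$ running on input $(\Pi,n)$, runs $\mathcal A$ on it, and outputs 1 exactly when $\mathcal A$ answers "close". Choose $w=\Theta(\log n)$ large enough for $\mathcal D$ to do this with constant overhead per step of $\mathcal A$, and use this same $w$ in Lemma 6.

On input $(\mathcal D,n)$, the program $\mathcal D$ takes time

$$n\log^{O(1)}n+O(k^2/\log^Cn)=o(T).$$

For large $n$ it therefore halts within $T$ steps. By construction of the instance, it outputs 1 exactly when the instance is far. By correctness of $\mathcal A$, it outputs 1 exactly when the instance is close. This is a contradiction. ∎

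Because its horizon is long, Theorem 2 does not exclude a running time such as $n^{3/2}H$. It also says nothing about randomized algorithms. Lemma 5 gives conditional evidence against both possibilities.

**Theorem 3.** *Fix $\epsilon\in(0,1/2)$, $\beta\in(0,1]$ and $c>0$. Suppose that a deterministic or bounded-error randomized algorithm distinguishes $d^*(s,s')\le\epsilon H$ from $d^*(s,s')\ge(1-\epsilon)H$ on simple MDPs in time $O(n^{2-\beta}H^c)$. Then an algorithm of the same type evaluates any fully quantified Boolean circuit with $v$ variables and size $L\ge v$ in time $2^{(1-\beta/2)v}L^{O(1)}$.*

*Proof:* Let Prover set the existential variables and Refuter the universal ones, in the order of the quantifiers. They then evaluate the circuit as in Step 4 of Lemma 6. This game has $v$ variables and $O(L)$ lines. Prover wins exactly when the quantified circuit is true, and then wins within $\Lambda=O(L)$ moves.

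Apply Lemma 5 with $r=\lceil\log(1/\epsilon)\rceil$, and take $H=\lceil3r\Lambda/\epsilon\rceil$. Then $\gamma^{3r\Lambda}\ge1-\epsilon$ and $2^{-r}\le\epsilon$. The MDP has $O(L2^{v/2})$ states and horizon $O(L)$, so one call to the assumed algorithm suffices. ∎

Simple MDPs have $m=O(n)$, and $K<2n$ always holds. So unless quantified circuits admit such a speedup, the exponent of $K$ in Theorem 1 cannot be lowered, even if both terms may be multiplied by a polynomial in $H$.

## VI. Conclusion and Future Work

Approximating a single bisimulation distance takes nearly quadratic deterministic time in the worst case, although exact bisimilarity is decided in near-linear time. When an MDP is polynomially close to a small one, gradual splitting confines the quadratic work to the small one. For sparse MDPs with $K^2$ well below $m$ and a long horizon, computing the whole metric then has a better time bound than value iteration on the original MDP.

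The factor $K^5$ in the required diameter has not been optimized. Replacing it by a polylogarithmic factor would extend Theorem 1 to MDPs that compress only at coarse scales. This needs a different method, because ours never separates two states at distance at most $\delta$, and chains of such states can be long.

Our upper and lower bounds do not match in their dependence on $H$. Making Theorem 3 unconditional is open, as is an unconditional bound for approximating the metric of a Markov chain, where there are no actions to report the coins. Finally, we have not evaluated the algorithm experimentally.
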